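# The Sharp Reconstruction Threshold of Ranking Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking differential privacy hides the position of each single item in a ranking. Xu, Sun and Cheng (2023) showed that their Mallows mechanism resists exact reconstruction of a ranking of $m$ items for order $m^2/\epsilon^2$ independent releases. We determine how much resistance the privacy definition itself guarantees. As $m\to\infty$ and $\epsilon\to0$, at any relative rate, the answer is $(32+o(1))\epsilon^{-2}\log m$ releases. Below this number, every attack on every $\epsilon$-ranking differentially private mechanism fails with high probability. Above it, an explicit mechanism based on random walks on a circle gives away the entire ranking. The lower bound is four times the one supplied by Fano's inequality. Its proof combines a reversible walk on the attacker's posterior with a concentration inequality.

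## 1 Introduction

A ranking submitted to a recommender system or a survey can disclose much about its author. If it is privatized afresh each time it is requested, the recipient can pool the answers. It is therefore important to know how many releases a privacy guarantee can withstand.

Differential privacy (DP; Dwork et al., 2006) has been applied to rank aggregation in both the central and the local model (Hay et al., 2017; Alabi et al., 2022). Xu et al. (2023) introduced $\epsilon$-ranking DP, which protects the relocation of one item within one ranking. Chen et al. (2026) adopted the same adjacency to release binary partitions of a list. Building on Tang (2019), Theorem 2 of Xu et al. (2023) treats an attacker who sees $N$ outputs of the Mallows mechanism. It states that maximum likelihood errs with probability bounded away from zero when $\epsilon=O((m-1)/\sqrt N)$. That result concerns one mechanism.

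The closest bounds that hold for all mechanisms concern a single unknown record (Balle et al., 2022; Cairney-Leeming et al., 2026). In particular, Liu and Li (2026) obtain the order $\epsilon^{-2}\log n$ for identifying one of $n$ persons from locally private reports. For rankings, Fano's inequality applied to one item shows that reliable reconstruction needs $N\epsilon^2\ge(8-o(1))\log m$. Steinke et al. (2023) bound the joint recovery of many records, but their pure DP bound, applied with total budget $N\epsilon$, gives only $N\gtrsim\epsilon^{-1}\log m$.

In this paper, we find the exact threshold for recovering the whole ranking in the high-privacy regime. Our contributions are as follows. First, we construct an $\epsilon$-ranking DP mechanism whose input can be recovered once $N\epsilon^2\ge(32+o(1))\log m$. The resistance of the Mallows mechanism thus exceeds what its privacy level guarantees by a factor of order at least $m^2/\log m$. Second, we prove that no mechanism permits recovery when $N\epsilon^2\le(32-o(1))\log m$. The difficulty is that a mechanism may correlate the attacker's errors on different items, so that many errors in expectation could come from one rare event. We show that this cannot lower the threshold.

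Section 2 describes the setting, Section 3 gives the mechanism, and Section 4 states the two bounds. Section 5 concludes. All proofs are in the Supplementary Materials.

### 1.1 Notation

Write $[n]=\{1,\dots,n\}$, and let $\Upsilon(m)$ be the set of rankings of $m$ items. Logarithms are natural. The letters $c,C,C_1$ denote positive absolute constants, and constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

### 2.1 Ranking Differential Privacy

Two rankings are *neighbors* if they agree after one item is deleted from both.

**Definition 1** (Xu et al., 2023). A mechanism $\mathcal M$ with a finite output set is $\epsilon$-ranking DP if $\mathbb P(\mathcal M(\phi)=y)\le e^\epsilon\,\mathbb P(\mathcal M(\phi')=y)$ for all neighbors $\phi,\phi'$ and all outputs $y$.

The original definition has outputs in $\Upsilon(m)$ and asks that the deleted item be unique. Our results hold with or without these two restrictions.

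In an *inference attack*, mechanisms $\mathcal M_1,\dots,\mathcal M_N$ are fixed in advance and run independently on the same ranking $\phi_0$. The attacker knows the mechanisms, sees their outputs and returns an estimate $\widehat\phi$.

### 2.2 Two Distances between Rankings

The Ulam distance $d(\phi,\phi')$ is $m$ minus the length of a longest common subsequence of the two lists.

A *link* of $\phi$ is an ordered pair $(i,j)$ such that item $j$ directly follows item $i$. A link of $\phi$ that is absent from $\phi'$ is *lost*, and a link of $\phi'$ that is absent from $\phi$ is *false*. There are equally many of each kind, and we denote their number by $t(\phi,\phi')$. Both $d$ and $t$ are symmetric, and both are positive when $\phi\ne\phi'$.

## 3 The Circular Walk Mechanism

Fix an integer $J\ge3$, and put $\delta=1/J$ and $b=\lfloor m^\delta\rfloor$. On the cyclic group $\mathbb Z_J$, define the sawtooth function
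$$\psi(0)=0,\qquad \psi(x)=\frac12-\frac xJ\quad(1\le x\le J-1).$$
It is odd, and its variance under the uniform law is
$$v=\frac{(J-1)(J-2)}{12J^2}\ge\frac{1-3\delta}{12}.$$

> **Algorithm 1** (Circular walk mechanism)
>
> **Input:** a ranking $\phi$ and a privacy level $\epsilon$.
>
> 1. With probability $1-\delta$, set $K=1$. Otherwise draw $K$ uniformly from $\{b,b^2,\dots,b^{J-1}\}$.
> 2. Assign each item $i$ to an independent uniform group $g_i\in[K]$.
> 3. Visit the items of each group in the order given by $\phi$. Give the first a uniform label in $\mathbb Z_J$. Give each later item the preceding label plus an independent increment, which equals $x$ with probability proportional to $e^{\epsilon\psi(x)}$. Call the labels $z_i$.
>
> **Output:** $(K,g,z)$.

**Lemma 1.** *Algorithm 1 is $\epsilon$-ranking DP. For $m\ge m_0(J)$, it has at most $m!$ outputs, so its output can be encoded injectively as a ranking.*

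Given the groups, Algorithm 1 is an exponential mechanism (McSherry and Talwar, 2007). Moving an item can destroy three links and create three others, yet the sum of $\psi(z_j-z_i)$ over the links changes by at most one. This is a circular form of the stability of descents under deletion, which underlies the permutation codes of Levenshtein (1992).

The order $\epsilon^{-2}\log m$ is easy to see. When $K=1$, the mean of $\psi(z_j-z_i)$ is $v\epsilon+O(\epsilon^2)$ on links and at most $O(\epsilon^2)$ on other pairs. For small $\epsilon$, Hoeffding's inequality then shows that thresholding the empirical means recovers $\phi$ in polynomial time from $O(\epsilon^{-2}\log m)$ releases. The sharp constant needs the next two lemmas.

**Lemma 2.** *Label any set of items as in Step 3, as one group with order $\phi$. For another order $\phi'$, let $F$ and $L$ be the sums of $\psi(z_j-z_i)$ over the false and the lost links, and let $t=t(\phi,\phi')$. If $\epsilon\le1/144$ and $\alpha,\beta\in[0,\epsilon]$, then*
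$$\log\mathbb E\,e^{\alpha F-\beta L}\le t\Big\{\frac v2\big(\alpha^2+(\epsilon-\beta)^2-\epsilon^2\big)+C\epsilon^3\Big\}.$$

Lemma 2 says that the link scores have the tail bounds of independent variables, although they are functions of only $m$ labels. The attacker's task therefore resembles the hidden Hamiltonian cycle problem of Bagaria et al. (2018).

Links alone do not give the constant $32$ in our analysis. Exchanging two adjacent long blocks loses only three links, and there are order $m^3$ such exchanges, against $m^2$ moves of a single item. The releases with $K>1$ rule out the block exchanges.

**Lemma 3.** *Given $\phi\neq\phi'$ and $K$ random groups, let $W$ count the pairs that are consecutive within a group under $\phi$ and have the opposite order under $\phi'$. For $m\ge m_0(J)$, some $K\in\{b,\dots,b^{J-1}\}$ satisfies*
$$\mathbb E\,e^{-\lambda W}\le\exp\Big(-\frac{\lambda\,d(\phi,\phi')}{8e(J+1)m^{3\delta}}\Big)\qquad\text{for all }0\le\lambda\le\tfrac14 .$$

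## 4 Inference Attack at the Threshold

### 4.1 Reconstruction above the Threshold

**Theorem 1.** *For every $\eta\in(0,1)$, there are $\epsilon_0>0$ and $m_0$ with the following property. Let $\epsilon\le\epsilon_0$, $m\ge m_0$ and*
$$N\epsilon^2\ge32(1+\eta)\log m .$$
*Given $N$ independent outputs of Algorithm 1 with $J=\lceil3000/\eta\rceil$, there is an attack with $\mathbb P(\widehat\phi=\phi_0)\ge1-m^{-c\eta}$ for every $\phi_0\in\Upsilon(m)$.*

The attack compares rankings in pairs. It uses the releases with $K=1$ when $d\le m^{4\delta}t$, and the remaining releases otherwise. Theorem 1 puts no lower limit on $\epsilon$, so it also covers privacy levels that shrink with $N$.

### 4.2 Impossibility below the Threshold

We start with a single item, using the change-of-measure method of Shannon et al. (1967).

**Lemma 4.** *Let $P_a=\bigotimes_{i=1}^Np_{i,a}$ for $a\in[q]$, where $p_{i,a}\le e^\epsilon p_{i,a'}$ for all $i,a,a'$, and $\epsilon\le1$. Every estimator of a uniform $a$ from a sample of $P_a$ errs with probability at least*
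$$\exp\Big(-\frac{N\epsilon^2}{32}-CN\epsilon^3-\epsilon\sqrt N\Big)-\frac1q .$$

Below the threshold, Lemma 4 gives each item an error probability much larger than $1/m$, even when the order of the others is known. This probability can still tend to zero, and all the errors could occur together. The next theorem shows that reconstruction fails nonetheless.

**Theorem 2.** *For every $\eta\in(0,1)$, there is $m_0$ with the following property. Let $\epsilon\le c\eta^2$, $m\ge m_0$ and*
$$N\epsilon^2\le32(1-\eta)\log m .$$
*Let $\mathcal M_1,\dots,\mathcal M_N$ be any $\epsilon$-ranking DP mechanisms, and let $\phi_0$ be uniform on $\Upsilon(m)$. Then every attack satisfies $\mathbb P(\widehat\phi=\phi_0)\le3m^{-\eta/8}$.*

The proof works on the possibly rare event that many items are uncertain. On this event, a reversible walk of $s$ steps on the posterior finds $m^{\Omega(\eta s)}$ rankings at least as likely as the truth. By the Markov type inequality of Ball (1992), they lie within Hellinger-type distance $O(\sqrt{s\log m})$ of it. Consequently, the logarithm of their total likelihood ratio varies by only $O(\sqrt s\log m)$ between events of probability at least $m^{-3}$. For a large constant $s$, it cannot be large on the rare event and small when the attack succeeds.

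**Corollary 1.** *Let $N^*(m,\epsilon)$ be the least $N$ for which some $\epsilon$-ranking DP mechanism and some attack recover a uniform ranking from $N$ releases with probability at least $1/2$. As $m\to\infty$ and $\epsilon\to0$,*
$$N^*(m,\epsilon)=(32+o(1))\,\frac{\log m}{\epsilon^2}.$$

Corollary 1 follows by letting $\eta\to0$ in Theorems 1 and 2. Equivalently, when $m\to\infty$ and $N/\log m\to\infty$, the largest privacy level that prevents reconstruction for all mechanisms is $(1+o(1))\sqrt{32\log m/N}$. The level obtained by Xu et al. (2023) for the Mallows mechanism has order $m/\sqrt N$.

## 5 Summary

At high privacy, ranking DP guarantees resistance to exact reconstruction for $(32+o(1))\epsilon^{-2}\log m$ independent releases, and no longer. Algorithm 1 is an extremal example and is not meant for deployment. We do not determine the sharp constant for a fixed $\epsilon$, or for mechanisms chosen in response to earlier outputs. The attack of Theorem 1 is exhaustive, and we leave open whether a polynomial-time attack attains the same constant.

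---

# Supplementary Materials

**Proof of Lemma 1:** The law of $(K,g)$ does not depend on $\phi$. Given $(K,g)$, the probability of $z$ is proportional to $e^{\epsilon H_\phi(z)}$, where $H_\phi$ sums $\psi(z_j-z_i)$ over the links within groups. The normalizing constant depends only on the group sizes.

Deleting an item changes $H_\phi$ by zero, by a single value of $\psi$, or by
$$\psi(x)+\psi(x')-\psi(x+x')=\psi(x)+\psi(x')+\psi(-x-x').$$
The last sum vanishes if one of its three arguments is zero. Otherwise their representatives add up to $J$ or $2J$, and the sum is $\pm1/2$. Deletion therefore changes $H_\phi$ by at most $1/2$. Hence $|H_\phi-H_{\phi'}|\le1$ for neighbors, which proves privacy.

The number of outputs is at most $J(Jm^{1-\delta})^m$, which is below $(m/e)^m\le m!$ for large $m$. ∎

**Proof of Lemma 2:** We use a standard high-temperature expansion. Let
$$\kappa(s)=\log\Big(J^{-1}\sum_xe^{s\psi(x)}\Big)=\frac{vs^2}2+O(|s|^3).$$
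Relative to independent uniform labels, $z$ has density $\prod e^{\epsilon\psi(z_j-z_i)-\kappa(\epsilon)}$, where the product runs over the links of $\phi$.

Multiply this density by $e^{\alpha F-\beta L}$. The coefficient $s_e$ of a link $e$ becomes $\epsilon$ if it is common to both orders, $\epsilon-\beta$ if it is lost, and $\alpha$ if it is false. If a false link reverses a lost one, merge the two using the oddness of $\psi$. The merged coefficient satisfies $(\epsilon-\beta-\alpha)^2\le(\epsilon-\beta)^2+\alpha^2$.

We now have a simple graph of maximum degree at most four. For $e=(i,j)$, put $f_e=\exp\{s_e\psi(z_j-z_i)-\kappa(s_e)\}-1$. The normalizing constants of the common links cancel, so
$$\log\mathbb E\,e^{\alpha F-\beta L}\le\frac{tv}2\big(\alpha^2+(\epsilon-\beta)^2-\epsilon^2\big)+O(t\epsilon^3)+\log\mathbb E_{\rm unif}\prod_e(1+f_e).$$

Each $f_e$ satisfies $|f_e|\le2\epsilon$ and averages to zero over the label of either endpoint. Expand the product over sets of edges. The expectation of each term factors over connected components, and it vanishes if some component is a tree.

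Every other component has at least three edges, one of which is off the path of $\phi$. At most $t$ edges are off that path. The line graph has degree at most six, so a given edge lies in at most $36^k$ connected sets of $k$ edges. Taking a product over the connected edge sets $A$ that contain a cycle,
$$\mathbb E_{\rm unif}\prod_e(1+f_e)\le\prod_A\big(1+(2\epsilon)^{|A|}\big)\le\exp\Big(t\sum_{k\ge3}(72\epsilon)^k\Big)=e^{O(t\epsilon^3)}.\qquad∎$$

**Proof of Lemma 3:** Call a pair *inverted* if $\phi$ and $\phi'$ order it differently, and let $r_{ij}$ be its distance in $\phi$. We first show that
$$\sum_{\{i,j\}\text{ inverted}}\frac1{r_{ij}}\ge\frac d4.\tag{1}$$
An inequality of this form is due to Charikar and Krauthgamer (2006), and the following argument goes back to Ergün et al. (2000).

If $\{i,j\}$ is inverted, every item between them in $\phi$ is inverted with $i$ or with $j$. So one of $i,j$ has at least $r_{ij}/2$ inverted partners within distance $r_{ij}$, and its sum of $1/r$ over inverted partners is at least $1/2$. The items with a smaller sum therefore form a common subsequence. At least $d$ items remain, and each pair is counted at most twice. This proves (1).

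Let $W_i$ be the value of $W$ after item $i$ is deleted. Inspecting the group neighbors of $i$ shows that $W-W_i\in\{0,1\}$. The difference is zero unless $i$ belongs to a pair counted by $W$. Thus $\sum_i(W-W_i)^2\le2W$.

Write
$$\omega(K)=\mathbb EW=\sum_{\{i,j\}\text{ inverted}}K^{-1}(1-1/K)^{r_{ij}-1}.$$
For large $m$ we have $b^{J+1}\ge m$. A pair with $b^{k-1}\le r_{ij}<b^k$ contributes at least $1/(ebr_{ij})$ to $\omega(b^k)$. By (1), some $k\in[J+1]$ has $\omega(b^k)\ge d/(4e(J+1)b)$.

The ratio $\omega(K)/K$ is the expected count in one random subset of density $1/K$. It is nonincreasing in $K$, since deletion never increases the count. Replacing $k$ by $\min(k,J-1)$ therefore gives an admissible $K$ with
$$\omega(K)\ge\frac d{4e(J+1)m^{3\delta}}.$$

Finally, let $\Gamma(\lambda)=\log\mathbb Ee^{-\lambda W}$ and $h(x)=e^x-x-1$. The variable $W$ is a function of the independent $g_i$, and $W_i$ does not depend on $g_i$. The modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) then states that
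$$\lambda\Gamma'(\lambda)-\Gamma(\lambda)\le\frac{\sum_i\mathbb E\big[e^{-\lambda W}h(\lambda(W-W_i))\big]}{\mathbb Ee^{-\lambda W}}.$$
We have $h(x)\le x^2$ on $[0,1]$, and $W$ is negatively correlated with $e^{-\lambda W}$. So the right side is at most $2\lambda^2\omega(K)$. Integrating $(\Gamma/\lambda)'\le2\omega(K)$ gives $\Gamma(\lambda)\le-(\lambda-2\lambda^2)\omega(K)\le-\lambda\omega(K)/2$. ∎

**Proof of Theorem 1:** Throughout, $\epsilon_0$ is small and $m_0$ is large in terms of $\eta$. Set
$$N_0=\big\lceil32(1+\eta/2)\epsilon^{-2}\log m\big\rceil,\qquad N_1=\big\lceil\delta^2\epsilon^{-2}\log m\big\rceil .$$
Each value $K>1$ has probability at least $\delta^2$. By Hoeffding's inequality, there are at least $N_0$ releases with $K=1$ and at least $N_1$ with each other value, except with probability $Je^{-N\delta^4/2}\le1/m$. Condition on values of $K$ for which this holds, and keep exactly these numbers of releases.

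Call two distinct rankings *near* if $d\le m^{4\delta}t$, and *far* otherwise. One ranking *beats* another if it has strictly larger likelihood. For near pairs the likelihood is computed from the releases with $K=1$, and for far pairs from the others. The attack returns the ranking that beats all the rest, if there is one. There cannot be two, so it suffices to show that $\phi_0$ beats every $\phi'$.

*Step 1: far rankings.* Given the groups, the likelihood ratio of $\phi'$ to $\phi_0$ in one release is $e^{\epsilon(F-L)}$, with $F$ and $L$ summed over the groups. Each pair counted by $W$ is a lost link of its group. By Lemma 2 with $\alpha=\beta=\epsilon/2$, the square root of this ratio has conditional mean at most $e^{-\epsilon^2W/50}$.

Markov's inequality and Lemma 3 show that $\phi_0$ fails to beat a far $\phi'$ with probability at most
$$\exp\Big(-\frac{N_1\epsilon^2m^{\delta}\,t}{400e(J+1)}\Big)\le m^{-5t}.$$
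At most $\binom{m-1}t(t+1)!\le m^{2t}$ rankings have a given value of $t$. The far rankings therefore contribute $O(m^{-3})$ in total.

*Step 2: counting near rankings.* Cutting $\phi_0$ at its $t$ lost links gives $t+1$ blocks, which $\phi'$ permutes. Choose a longest common subsequence. It is a union of whole blocks, because a partly used block could be added in full. Call these $k+1$ blocks *fixed* and the other $t-k$ blocks *moved*. The moved blocks have total length $d$.

Two successive fixed blocks are separated by a moved block in $\phi_0$ or in $\phi'$, since otherwise they would form one block. Each moved block lies in at most one such gap in each ranking. Hence $k\le2(t-k)$. Put
$$\rho=\frac kt\le\frac23,\qquad a=\frac{\log t}{\log m}\in[0,1],\qquad h_1=\rho(1-a),\qquad h_2=(1-\rho)a.$$

Fix $(t,k)$. The set of lost links is determined by three choices:

- which blocks are moved, in at most $4^t$ ways;
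- their lengths, in at most $(m^{4\delta}t)^{t-k}/(t-k)!\le(em^{4\delta})^t$ ways;
- the lengths of the fixed blocks, in at most $m^k/k!\le e^t(m/t)^k$ ways.

The ranking $\phi'$ is then determined by the positions of the moved blocks, in at most $(t+1)^{t-k}\le e\,t^{t-k}$ ways. For large $m$, the class $(t,k)$ thus has at most
$$m^{(h_1+5\delta)t}\ \text{ sets of lost links}\qquad\text{and}\qquad m^{(h_1+h_2+5\delta)t}\ \text{ rankings}.\tag{2}$$

*Step 3: beating near rankings.* Now sum $F$ and $L$ over the $N_0$ releases with $K=1$. Then $\phi_0$ beats $\phi'$ exactly when $F<L$. Put $\mu=N_0tv\epsilon$. Our choices give
$$\frac{N_0v\epsilon^2}2\ge\frac43\Big(1+\frac\eta3\Big)\log m,\qquad CN_0\epsilon^3\le\delta\log m.$$
For $u\in[0,1]$, apply Markov's inequality and Lemma 2 with $(\alpha,\beta)$ equal to $(\epsilon/2,\epsilon/2)$, $(u\epsilon,0)$ and $(0,u\epsilon)$. We obtain
$$\mathbb P(F\ge L)\le m^{-(2/3+2\eta/9-\delta)t},\tag{3}$$
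$$\max\big\{\mathbb P(F\ge u\mu),\ \mathbb P(L\le(1-u)\mu)\big\}\le m^{-(4u^2/3-\delta)t}.\tag{4}$$
If $h_1+h_2\le2/3$, then (2) and (3) bound the failure probability of the class by $m^{-\delta t}$.

Suppose instead that $h_1+h_2>2/3$. This sum is a convex combination of $\rho\le2/3$ and $1-\rho$, so $\rho<1/3$. Hence $x=\sqrt{h_1}<0.58$. The Cauchy–Schwarz inequality gives $\sqrt{h_2}\le1-x$. Thus $x^2+(1-x)^2>2/3$, which forces $x<0.22$. By convexity on $[0,0.22]$,
$$\sqrt{h_1}+\sqrt{h_1+h_2}\le x+\sqrt{x^2+(1-x)^2}\le1.04 .$$
Define
$$u_1=\sqrt{\tfrac34(h_1+7\delta)},\qquad u_2=\sqrt{\tfrac34(h_1+h_2+7\delta)}.$$
Since $\delta\le1/3000$, we have $u_1+u_2\le\frac{\sqrt3}2\big(1.04+2\sqrt{7\delta}\big)<1$.

The variable $L$ depends on $\phi'$ only through its set of lost links. By (2) and (4), outside an event of probability $2m^{-\delta t}$, every ranking in the class satisfies
$$F<u_2\mu<(1-u_1)\mu<L.$$

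Summing over all classes gives $\sum_{t\ge1}2(t+1)m^{-\delta t}=O(m^{-\delta})$. Since $\delta\ge\eta/3001$, the theorem follows. ∎

**Proof of Lemma 4:** Let $Q_i=q^{-1}\sum_ap_{i,a}$ and $Q=\bigotimes_iQ_i$. We may take the estimator to be deterministic, with disjoint decision regions $A_a$. Since $\sum_aQ(A_a)\le1$, its error is at least
$$\frac1q\sum_a\big(P_a(A_a^c)+Q(A_a)\big)-\frac1q\ \ge\ \frac1q\sum_a\sum_y\min\{P_a(y),Q(y)\}-\frac1q.\tag{5}$$

Put $r_{i,a}=p_{i,a}/Q_i\in[e^{-\epsilon},e^\epsilon]$ and $\chi_{i,a}=\mathbb E_{Q_i}(r_{i,a}-1)^2$. At a fixed output, the numbers $r_{i,a}$, $a\in[q]$, have mean one and lie in an interval of length at most $e^\epsilon-1$. Therefore
$$\frac1q\sum_a\chi_{i,a}\le\frac{\epsilon^2}4+O(\epsilon^3).\tag{6}$$
Taylor expansion around $r=1$ gives
$$\log\mathbb E_{Q_i}\sqrt{r_{i,a}}=-\chi_{i,a}/8+O(\epsilon^3),\qquad\mathbb E_{Q_i}\big[\sqrt{r_{i,a}}\log r_{i,a}\big]=O(\epsilon^3).$$
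So under the product law proportional to $\sqrt{P_aQ}$, the variable $\Lambda=\log(P_a/Q)$ has mean $O(N\epsilon^3)$ and variance at most $N\epsilon^2$. As $\min\{P_a,Q\}=\sqrt{P_aQ}\,e^{-|\Lambda|/2}$, Jensen's inequality yields
$$\sum_y\min\{P_a(y),Q(y)\}\ge\exp\Big(-\frac18\sum_i\chi_{i,a}-O(N\epsilon^3)-\epsilon\sqrt N\Big).$$
Average over $a$, apply Jensen's inequality again, and use (5) and (6). ∎

**Proof of Theorem 2:** Let $n=\lfloor m/3\rfloor$ and $p=n^{-\eta/8}$. Let $s\ge16$ be an integer of order $\eta^{-2}$, to be fixed at the end. We take the constant in $\epsilon\le c\eta^2$ small enough that $\epsilon s\le1/2$, and we take $m$ large in terms of $\eta$. Suppose that an attack succeeds with probability above $3m^{-\eta/8}\ge2p$.

*Step 1: reduction to a product space.* Single out $n$ items and list the remaining ones in a fixed order. Let slot $a\in[n]$ be the gap after the $2a$-th listed item. For $x\in[n]^n$, put the $k$-th special item in slot $x_k$, ordering the items within a slot by index. This map is injective. Changing one coordinate moves one item past at least two others, so it gives neighbors under either reading of Definition 1.

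A uniform relabeling of the items makes the resulting ranking uniform. By averaging, we can fix the relabeling and the attacker's randomness so that a deterministic estimate $\widehat x$ recovers a uniform $x\in[n]^n$ with probability at least $2p$.

Write $P_x=\bigotimes_ip_i(\cdot\mid x)$ for the law of the releases. By privacy, these laws have a common support, to which we restrict. The set
$$G=\{x:P_x(\widehat x=x)\ge p\}$$
has at least $pn^n$ points. From now on, $X$ is uniform on $G$, $Y\sim P_X$, and $w=w_y$ is the posterior law of $X$ given $Y=y$.

*Step 2: sometimes many coordinates are uncertain.* A *line* is a nonempty set of the form $\{x\in G:x_j=a_j\text{ for all }j\ne k\}$, and $k$ is its direction. For distinct $x,x'$ on a line $\ell$, put
$$\gamma(x,x')=\frac{w(x)w(x')}{w(\ell)},$$
and put $\gamma=0$ for all other pairs. The total weight over ordered pairs, $U(y)=\sum_{x,x'}\gamma(x,x')$, satisfies
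$$\sum_\ell\Big(w(\ell)-\max_{x\in\ell}w(x)\Big)\le U(y)\le n.$$
The expectation of the term for $\ell$ is $\mathbb P(X\in\ell)$ times the Bayes error given $X\in\ell$.

In each direction, the lines with fewer than $pn/2$ points cover at most half of $G$. On every other line, Lemma 4 bounds the Bayes error below by
$$m^{-1+3\eta/4}-2n^{-1+\eta/8}\ge n^{-1+\eta/2}.$$
Hence $\mathbb EU\ge n^{\eta/2}/2$. With $r=n^{\eta/4}$, it follows that
$$\mathbb P(U\ge4r)\ge1/n.\tag{7}$$

*Step 3: uncertainty produces many close rivals.* Define
$$D(x,x')=\sum_{i=1}^N\sum_{y_i}\Big(\sqrt{p_i(y_i\mid x)}-\sqrt{p_i(y_i\mid x')}\Big)^2.$$
This is a squared Euclidean distance. For two points on a line, it is at most $N\epsilon^2\le B:=32\log m$. Let $S(x)$ consist of the $x'\in G$ that differ from $x$ in at most $s$ coordinates and satisfy $D(x,x')\le8sB$. This set contains $x$, has at most $n^{2s}$ points, and does not depend on $y$. Put
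$$Z_x(y)=\log\sum_{x'\in S(x)}\frac{P_{x'}(y)}{P_x(y)}.$$

Fix $y$ with $U(y)\ge4r$. Repeatedly delete any point $x$ whose total $\gamma$-weight to the remaining points is below $rw(x)$. This removes weight at most $2r$, so weight at least $2r\ge1$ survives.

Let $X_0,\dots,X_s$ be the stationary reversible walk on the surviving weighted graph, with stationary law $\nu$ proportional to weighted degree. Each line through $x$ contributes at most $w(x)$ to the degree of $x$. Consequently $\nu\le nw$, and each step changes any specified coordinate with conditional probability at most $1/r$. The walk has three properties.

1. Its $s$ steps change distinct coordinates, except with probability at most $s^2/r\le1/8$.
2. We have $D(X_0,X_s)\le8sB$, except with probability at most $1/8$. Indeed, $1-\lambda^s\le s(1-\lambda)$ for every eigenvalue $\lambda\in[-1,1]$ of the walk. This gives Ball's inequality $\mathbb ED(X_0,X_s)\le s\,\mathbb ED(X_0,X_1)\le sB$.
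3. By reversibility, $w(X_s)\ge w(X_0)$ with probability at least $1/2$.

All three events occur with probability at least $1/4$. So the starting points from which they occur with conditional probability at least $1/8$ have $\nu$-measure at least $1/8$, and hence $w$-measure at least $1/(8n)$.

From such a point $x$, any given endpoint is reached through $s$ distinct coordinates with probability at most $s!\,r^{-s}$. Therefore at least $r^s/(8\,s!)$ points $x'\in S(x)$ satisfy $P_{x'}(y)\ge P_x(y)$. Together with (7), this gives
$$\mathbb P\big(Z_X(Y)\ge T\big)\ge\frac1{8n^2},\qquad\text{where }T=\frac{\eta s}4\log n-\log(8\,s!).\tag{8}$$

*Step 4: success forces few rivals.* Since $e^{Z_x(y)}\le1/w_y(x)$,
$$\mathbb P\big(\widehat x=X,\ Z_X(Y)>4\log n\big)\le\mathbb E\big[w_Y(\widehat x)\,\mathbf 1\{w_Y(\widehat x)<n^{-4}\}\big]\le n^{-4}.$$
By Markov's inequality and the definition of $G$, all but a fraction $2n^{-3}$ of the points $x\in G$ have $P_x(Z_x\le4\log n)\ge p/2$. By (8), a fraction at least $1/(16n^2)$ have $P_x(Z_x\ge T)\ge1/(16n^2)$. Thus some $x\in G$ satisfies both
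$$P_x(Z_x\le4\log n)\ge n^{-3}\qquad\text{and}\qquad P_x(Z_x\ge T)\ge n^{-3}.\tag{9}$$

*Step 5: concentration.* Fix this $x$, and write $Z=Z_x(Y)$ with $Y\sim P_x$. Let $Z^{(i)}$ be its value when $Y_i$ is replaced by an independent copy $Y_i'$, and put $V=\sum_i\mathbb E[(Z^{(i)}-Z)^2\mid Y]$. For a function of independent variables, the exponential Efron–Stein inequality (Boucheron et al., 2003, Theorem 2) gives
$$\log\mathbb E\,e^{\pm\lambda(Z-\mathbb EZ)}\le\frac{\lambda\theta}{1-\lambda\theta}\log\mathbb E\,e^{\lambda V/\theta}\qquad(\lambda,\theta>0,\ \lambda\theta<1).\tag{10}$$

For $x'\in S(x)$, let $\xi_i(x')=\log\big(p_i(Y_i\mid x')/p_i(Y_i\mid x)\big)$, and define $\xi_i'(x')$ likewise from $Y_i'$. Privacy gives $|\xi_i|\le\epsilon s\le1/2$. Since $u^2\le8(e^{u/2}-1)^2$ for $|u|\le1/2$,
$$\sum_i\mathbb E\,\xi_i(x')^2\le8D(x,x')\le64sB.$$

Let $\pi$ be the probability vector on $S(x)$ proportional to $P_{x'}(Y)$. Then
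$$Z^{(i)}-Z=\log\sum_{x'}\pi(x')\,e^{\xi_i'(x')-\xi_i(x')}.$$
The exponents lie in $[-1,1]$, so $|Z^{(i)}-Z|\le2\sum_{x'}\pi(x')|\xi_i'(x')-\xi_i(x')|$. The vector $\pi$ depends on neither $i$ nor $Y_i'$. Squaring and summing over $i$ therefore gives
$$V/8\le\max_{x'\in S(x)}\sum_i\xi_i(x')^2+64sB.$$
For each $x'$, independence and $e^u\le1+2u$ on $[0,1]$ give $\mathbb E\exp\big(\sum_i\xi_i(x')^2\big)\le e^{128sB}$. Hence
$$\log\mathbb E\,e^{V/8}\le2s\log n+192sB\le C_1s\log n.$$

Take $\lambda=s^{-1/2}$ and $\theta=8\lambda$ in (10), whose right side is then at most $16C_1\log n$. By Markov's inequality, each of the two events
$$\pm(Z-\mathbb EZ)\ge(16C_1+4)\sqrt s\,\log n$$
has probability at most $n^{-4}$. Comparing with (9), we get
$$\frac{\eta s}4\log n-\log(8\,s!)-4\log n\le2(16C_1+4)\sqrt s\,\log n .$$
This is false when $s=\lceil C/\eta^2\rceil$ for a large absolute constant $C$ and $n$ is large. The contradiction proves the theorem. ∎
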